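\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amsfonts,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\ex}{\mathrm{exp}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}

\title{Unbounded sensitivity of the conditional arrival rates under generalized join the shortest queue routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two processor sharing (PS) servers with service rates 1 and $s$ under \textit{generalized join the shortest queue} (GJSQ) routing. For a fixed load and any continuous job-size distribution with finite variance, we derive the exact asymptotics, as $s\to\infty$, of the probability that the slow server holds $n$ jobs and of the conditional arrival rate in that state. In this limit the mean and variance of the number of jobs at the slow server are insensitive, and the rate for $n=1$ is at most $e/2$ times its value for exponential job sizes. For every $n\ge2$ and every load, however, there are job-size distributions for which the rate and the probability differ from their exponential values by an arbitrarily large factor. The \textit{single queue approximation} (SQA) then fails in these states, even if it is given the true conditional arrival rates. The states concerned have a probability that is exponentially small in $s$. The cause is a resonance between the two servers. For deterministic job sizes it occurs at infinitely many loads, near which the factor for $n=2$ reaches order at least $\sqrt{s/\log s}$.
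\end{abstract}

\section{Introduction}

\subsection{Motivation}

A dispatcher in a server farm usually knows the speed of each server and the number of jobs it holds, but not the sizes of those jobs. GJSQ routing uses exactly this information. Selen, Adan and Kapodistria \cite{SAK} approximate a farm of two PS servers, with service rates 1 and $s$, in two steps. They first replace the job-size distribution by an exponential one. They then treat each server as an isolated queue with state-dependent arrival rates, the so-called conditional arrival rates. The second step is the SQA, and it is exact for exponential job sizes.

The first step rests on simulations. For $s=2$ and $s=4$, the mean and standard deviation of the queue lengths change by a few percent across four job-size distributions. The conditional arrival rates that could be estimated reliably change by at most 5\%. One would like to turn this \textit{near-insensitivity} into a guarantee, perhaps with a larger constant.

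We show that for the conditional arrival rates and the equilibrium probabilities there is no such constant, even at a fixed load. The obstruction comes from the difference in speed. When $s$ is large, the slow server receives a first job when the fast server holds about $s$ jobs, and a second one when it holds about $2s$. Given that the fast queue makes this unlikely climb, the duration of the climb is almost deterministic. If that duration is just short of a multiple of the usual job size, then the second job arrives when the job in service is about to finish. The slow server therefore leaves state 2 almost at once.

\subsection{Related work}

The SQA and the notion of near-insensitivity are due to Gupta et al.~\cite{GHSW}, who consider identical servers under join the shortest queue (JSQ) routing. They prove insensitivity within the family of exponential distributions with an atom at zero, and use simulation for other distributions. Bonald et al.~\cite{BJP} study the routing policies that are exactly insensitive. These satisfy a balance condition that JSQ does not satisfy, but this fact does not quantify the sensitivity. Bramson et al.~\cite{BLP} obtain insensitivity of randomized load balancing over many PS servers under an independence hypothesis.

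For exponential job sizes, exact tail asymptotics under JSQ are given in \cite{FM,KSM}. For our model with exponential job sizes, the equilibrium distribution is derived in \cite{SAKL}. From it, \cite{SAK} deduces that the conditional arrival rate to the slow server in state $n$ tends to $\rho^{1+s}$ as $n\to\infty$, where $\rho$ is the load. We know of no published result showing an unbounded gap between two job-size distributions in this model.

Our proofs use two classical tools. One is time reversal \cite{Kelly}, which is used to find the path to a rare event in \cite{AHT,SW}. The other is the time change of Kitayev and Yashkov that turns a PS queue into a branching process, see \cite{LSZ}. That saturated servers with deterministic service times remember their phase is known from \cite{LW}. The additional difficulty here is that each job sent to the slow server changes the probability of the rare event by a constant factor, which a fluid limit does not detect. We compute these factors by an exchange argument.

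\subsection{Contributions}

All job-size distributions below have finite variance. The number $n$ of jobs at the slow server, which we call the level, is fixed while $s\to\infty$.
\begin{enumerate}[label=\arabic*.]
\item For every load and every continuous job-size distribution, we obtain the exact asymptotics of the equilibrium probabilities and conditional arrival rates of the slow server (Theorem~\ref{thm:limit}). The mean and variance of its queue length are asymptotically insensitive. At level 1 the rate is asymptotically at most $e/2$ times its exponential value (Proposition~\ref{prop:low}).
\item For every load and every level $n\ge2$, the ratio to the exponential case is unbounded over job-size distributions. So is the error of the SQA with the true rates (Theorem~\ref{thm:unbounded}).
\item For deterministic job sizes there are infinitely many resonant loads. At suitable loads converging to any one of them, the errors at level 2 are at least of order $\sqrt{s/\log s}$ (Theorem~\ref{thm:det}).
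\end{enumerate}
The negative results concern rare states and large $s$. They do not conflict with the simulations in \cite{SAK}.

\subsection{Outline}

Section~\ref{sec:model} fixes the model and three error factors. Section~\ref{sec:limit} states the limit theorem, and Section~\ref{sec:sens} applies it to near-insensitivity. Section~\ref{sec:det} treats deterministic job sizes, and Section~\ref{sec:concl} lists open questions. The two longer proofs are in the appendices.

\section{Model description}\label{sec:model}

\subsection{Heterogeneous servers}

Server 1 works at rate 1 and server 2 at rate $s\in\mathbb N$, both under PS. Arrivals are Poisson with rate $\la=\rho(1+s)$, where $0<\rho<1$. Job sizes are independent copies of a random variable $X>0$ with distribution $G$, mean 1 and finite variance. We write
\[
\bar G=1-G,\qquad G_e(y)=\int_0^y\bar G(x)\,dx=\E[\min(X,y)],\qquad r=\frac{\la}{s}=\rho\Bigl(1+\frac1s\Bigr).
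\]
Thus $r$ is the load that server 2 would have on its own.

\subsection{Routing policy}

Let $Q_i$ be the number of jobs at server $i$. GJSQ compares $Q_1+1$ with $(Q_2+1)/s$, chooses the server with the smaller value, and breaks ties by a fair coin. We attach such a coin $\chi\in\{0,1\}$ to every job. A job then joins server 1 if and only if it finds
\begin{equation}\label{eq:route}
Q_2+\chi\ge s(Q_1+1).
\end{equation}
We always take $s$ large. The stationary regime is constructed in Appendix~\ref{app:ref}.

\subsection{Arrival rates}

Let $\pi_1(n)=\PP(Q_1=n)$, and let $U_n$ be the long-run rate at which $Q_1$ jumps from $n-1$ to $n$. The \textit{conditional arrival rate} of \cite{GHSW,SAK} is
\[
\la_1(n)=U_{n+1}/\pi_1(n).
\]
A superscript $\ex$ refers to exponential job sizes with the same $\rho$ and $s$.

\begin{definition}
The \textit{error factors} at level $n\ge1$ are
\[
\Gamma_{\rm rate}(n)=\frac{\la_1(n)}{\la_1^{\ex}(n)},\qquad
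\Gamma_{\rm prob}(n)=\frac{\pi_1^{\ex}(n)}{\pi_1(n)},\qquad
\Gamma_{\rm sqa}(n)=\frac{\la_1(n-1)}{\pi_1(n)/\pi_1(n-1)}=\frac{U_n}{\pi_1(n)}.
\]
\end{definition}

The first two measure the effect of replacing $G$ by the exponential distribution. The third measures the error of the SQA itself. Indeed, an isolated unit-rate PS queue with arrival rates $\la_1(\cdot)$ has ratio $\la_1(n-1)$ between the probabilities of $n$ and $n-1$ jobs, whatever $G$ is \cite[Theorem~4.2]{GHSW}. All three factors equal 1 for exponential job sizes.

\section{Limiting conditional arrival rates}\label{sec:limit}

\subsection{The saturated server}

Let $V$ be the stationary workload of a unit-rate $M/G/1$ queue with load $\rho$, independent of $X$. Put $\psi(y)=\PP(V>y)$ for $y\in\mathbb R$. The Pollaczek--Khinchine formula gives, for $y\ge0$,
\begin{equation}\label{eq:PK}
1-\psi(y)=(1-\rho)\sum_{k\ge0}\rho^kG_e^{*k}(y),\qquad -\psi'(y)=\rho\,\PP(V\le y<V+X)\quad\text{a.e.}
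\end{equation}
On $[0,\infty)$ the function $\psi$ is continuous and decreases strictly from $\rho$ to 0. For $y\ge0$ define
\[
z_n(y)=\frac n\rho\,\psi(y),\qquad t_n(y)=\int_0^yz_n(v)\,dv,\qquad w(y)=\frac{\PP(V>y)}{\PP(V+X>y)}\in(0,1].
\]
These functions describe how server 2 reaches $ns$ jobs at time 0, as Lemma~\ref{lem:past} makes precise. At time $-t_n(y)$ it holds about $sz_n(y)$ jobs and receives arrivals at rate about $\la/w(y)$. The parameter $y$ is the service that it gives per job between that time and time 0.

\begin{definition}\label{def:sat}
For $k=1,\dots,n-1$, let $y_k$ solve $z_n(y_k)=k$. The \textit{saturated server} of level $n$ is a unit-rate PS server with $n-1$ places, of which the $k$th opens at time $-t_n(y_k)$. Whenever an open place is vacant, it is filled at once by a job with an independent size from $G$. Let $-t_n(Y_1)\le\dots\le-t_n(Y_J)$ be the entry times before time 0. Let $R_n$ be the smallest residual size just before time 0, with $R_1=\infty$. Put
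\[
W_n=\prod_{j=1}^Jw(Y_j),\qquad a_n=\E[W_n],\qquad b_n=n\,\E[W_nG_e(R_n)].
\]
Level $n$ is \textit{regular} if, almost surely, the entry times are distinct, no job leaves at time 0, and no $Y_j$ is an atom of $G$.
\end{definition}

Between times $-t_n(y)$ and 0, an open place receives the amount of service
\begin{equation}\label{eq:theta}
\theta_n(y)=\int_0^y\frac{z_n(v)}{\lfloor z_n(v)\rfloor}\,dv,\qquad\text{where }1\le\theta_n'\le2\text{ on }(0,y_1).
\end{equation}
On the scale $\theta_n$, the entries to the different places form independent renewal processes with step distribution $G$. Hence $J$ is finite, and every level is regular if $G$ is continuous. Level 1 is regular for every $G$, with $a_1=b_1=1$.

\subsection{Limiting results}

\begin{theorem}\label{thm:limit}
Fix $\rho$ and $G$, and put $\kappa=(1-\rho)^2(1+2\rho)/(2+\rho)$. If level $n\ge1$ is regular, then as $s\to\infty$,
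\begin{equation}\label{eq:main}
U_n\sim\kappa\,a_n\,s\,r^{ns},\qquad \pi_1(n)\sim\kappa\,b_n\,s\,r^{ns}.
\end{equation}
If level $n+1$ is regular as well, then
\begin{equation}\label{eq:rate}
\frac{\la_1(n)}{\rho^{1+s}}\to\frac{e\,a_{n+1}}{\rho\,b_n}.
\end{equation}
The relations \eqref{eq:main} also hold if the load varies with $s$ and tends to $\rho$, where still $r=\la/s$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:limit} for \eqref{eq:main}. Since $r^s\sim e\rho^s$, \eqref{eq:rate} follows.
\end{proof}

For exponential job sizes, $\psi(y)=\rho e^{-(1-\rho)y}$ and $w\equiv\rho$. The saturated server works for a time $(n-1)/(1-\rho)$. So $J-(n-1)$ is Poisson with this mean and is independent of the residual sizes, which are exponential. This gives $a_n=b_n=(\rho/e)^{n-1}$. In particular $\la_1^{\ex}(n)\sim\rho^{1+s}$ for every $n\ge1$, which is the value that \cite{SAK} finds for $n\to\infty$. If levels $n$ and $n+1$ are regular for $G$, it follows that
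\begin{equation}\label{eq:Gamma}
\Gamma_{\rm rate}(n)\to\frac{e\,a_{n+1}}{\rho\,b_n},\qquad
\Gamma_{\rm prob}(n)\to\frac{(\rho/e)^{n-1}}{b_n},\qquad
\Gamma_{\rm sqa}(n)\to\frac{a_n}{b_n}.
\end{equation}
The last two limits only need level $n$ to be regular.

\section{Near-insensitivity}\label{sec:sens}

\subsection{Levels 0 and 1}

\begin{proposition}\label{prop:low}
Fix $\rho$ and $G$.
\begin{enumerate}[label=\textup{\arabic*.}]
\item As $s\to\infty$, each of $\la_1(0)$, $\E[Q_1]$ and $\operatorname{Var}(Q_1)$ is asymptotic to $e\kappa s\rho^s$, which does not depend on $G$.
\item For every $n$, we have $a_n\ge\exp\bigl(-6n^2/(\rho\,G_e(1))\bigr)$.
\item If level 2 is regular, then $\lim_{s\to\infty}\Gamma_{\rm rate}(1)=ea_2/\rho\le e/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. Use \eqref{eq:main} for $n=1$. The higher levels are negligible, because $\pi_1(l)\le ls\,r^{ls}$ for all $l\ge1$ by Lemma~\ref{lem:rank}.

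2. For $y\le y_1$ we have $\psi(y)\ge\rho/n$, and so
\[
\log\frac1{w(y)}\le\frac1{w(y)}-1\le\frac n\rho\,\E[\bar G(y-V);V\le y].
\]
Wald's identity, applied to the steps $\min(X,1)$, shows that a renewal process has on average at most $2/G_e(1)$ points in an interval of length 1. By \eqref{eq:theta}, an interval of length $1/2$ then contains on average at most $2n/G_e(1)$ of the points $Y_j$. Also $\sum_{i\ge0}\bar G(i/2)\le3$. Hence, for every $v$,
\[
\E\sum_{j:\,Y_j\ge v}\bar G(Y_j-v)\le6n/G_e(1).
\]
It follows that $\E[\log(1/W_n)]\le6n^2/(\rho G_e(1))$. Now apply Jensen's inequality.

3. At level 2 there is one place. Suppose that a job of size $X$ enters at parameter $y$. If it has a successor, at parameter $y'$, then $y'\ge y-X$ by \eqref{eq:theta}. If it has none, then $X\ge\theta_2(y)>y$, and we put $y'=-\infty$. In both cases $\psi(y')\le\psi(y-X)$, so
\[
w(y)\,\E[\psi(y')]\le w(y)\,\PP(V+X>y)=\psi(y).
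\]
Thus $\psi(Y_{j+1})\prod_{i\le j}w(Y_i)$, stopped at $j=J$, is a bounded supermartingale. It starts at $\psi(y_1)=\rho/2$ and ends at $W_2$, so $a_2\le\rho/2$.
\end{proof}

The constant $e/2$ is attained, see Section~\ref{sec:det}.

\subsection{Higher levels}

\begin{theorem}\label{thm:unbounded}
For every load $\rho\in(0,1)$, every $n\ge2$ and every $M$, there is a job-size distribution with a density and bounded support such that $\Gamma_{\rm rate}(n)$, $\Gamma_{\rm prob}(n)$ and $\Gamma_{\rm sqa}(n)$ exceed $M$ for all sufficiently large $s$.
\end{theorem}

\begin{proof}
We let almost all jobs have nearly the same size $h$, and use rare large jobs to tune the duration of the climb at server 2. For $h\in(0,1)$ and small $\eps>0$, let $\xi$ be uniform on $[1-\eps,1+\eps]$ and take
\[
X=\begin{cases}h\,\xi&\text{with probability }1-\eps,\\[2pt] \eps^{-1}\bigl(1-(1-\eps)h\bigr)\,\xi&\text{with probability }\eps.\end{cases}
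\]
This distribution has mean 1, and all levels are regular. As $\eps\downarrow0$, $\bar G$ tends to the indicator of $[0,h]$ almost everywhere. By \eqref{eq:PK}, $\psi$ tends to the function $\psi_h$ given by
\[
1-\psi_h(y)=(1-\rho)\sum_{k\ge0}(\rho h)^k\,\PP(\zeta_1+\dots+\zeta_k\le y/h),
\]
where the $\zeta_i$ are independent and uniform on $[0,1]$. This function is jointly continuous in $h$ and $y\ge0$. It decreases strictly in $y$, from $\rho$ to $\rho(1-h)/(1-\rho h)$.

The equation $\psi_h(y)=\rho(n-1)/n$ therefore has a solution $y(h)$ exactly when
\[
h>h_0:=\frac1{n-(n-1)\rho}\in\Bigl(\frac1n,1\Bigr).
\]
The solution is continuous in $h$ and tends to infinity as $h\downarrow h_0$. For $h>h_0$ and $\eps\downarrow0$, the total service $\theta_n(y_{n-1})$ given to the last place tends to
\[
\Theta(h)=\frac{n}{(n-1)\rho}\int_0^{y(h)}\psi_h(v)\,dv\ \ge\ y(h).
\]
So $\Theta(h)/h$ is continuous and unbounded on $(h_0,1)$. Given $\eta\in(0,1)$, we can thus choose $h\in(h_0,1)$ and an integer $k$ with $\Theta(h)=(k-\eta)h$.

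Keep $h$ fixed and let $\eps\downarrow0$. The first $k$ jobs in the last place have sizes that tend to $h$ in probability. The residual size in that place at time 0 then tends to $\eta h$ in probability. Since $W_n\le1$ and $G_e(x)\le\min(x,1)$, we get $b_n\le n\eta$ for small $\eps$.

On the other hand, $G_e(1)\to h>1/n$. So for small $\eps$, Proposition~\ref{prop:low} bounds $a_n$ and $a_{n+1}$ below by $\exp(-6n(n+1)^2/\rho)$, which does not depend on $\eta$. For small $\eta$, all three limits in \eqref{eq:Gamma} exceed $M$.
\end{proof}

Consider any approximation of $\la_1(n)$ or $\pi_1(n)$ that depends only on $n$, $\rho$ and $s$. For large $s$ it is off by a factor of at least $\sqrt M$, either for exponential job sizes or for the distribution just constructed. No refinement of the fitted rates in \cite{SAK} can avoid this. The bound on $\Gamma_{\rm sqa}$ shows that measuring the rates in the true system does not repair the SQA either.

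\section{Evaluating the approximation for deterministic job sizes}\label{sec:det}

The distributions in Theorem~\ref{thm:unbounded} depend on $M$ and may have a large variance. If we tune the load instead, then $X\equiv1$ suffices. For this distribution and $n=2$, let
\[
T(\rho)=t_2(y_1)=\frac2\rho\int_0^{y_1}\psi(v)\,dv,\qquad\text{where }\psi(y_1)=\frac\rho2 .
\]
This is the duration of the climb from $s$ to $2s$ jobs. By \eqref{eq:PK}, $T$ is continuous, $T(0+)=3/4$, and $T(\rho)\ge y_1\to\infty$ as $\rho\uparrow1$.

\begin{definition}
For $k\ge1$, the $k$th \textit{resonant load} $\rho_k$ is the smallest solution of $T(\rho)=k$. We fix a nondegenerate interval $\cL_k=[\rho_k',\rho_k]\subset(0,1)$ on which $T\ge k-1/2$.
\end{definition}

Clearly $\rho_1<\rho_2<\cdots$ and $\rho_k\to1$.

\begin{theorem}\label{thm:det}
Let $X\equiv1$ and $k\ge1$. There are constants $c,C>0$, depending on $k$ and $\cL_k$, such that the following holds for all large $s$. If $r\in\cL_k$ and $k-T(r)\ge C\sqrt{(\log s)/s}$, then
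\[
\min\bigl\{\Gamma_{\rm rate}(2),\,\Gamma_{\rm prob}(2),\,\Gamma_{\rm sqa}(2)\bigr\}\ge\frac{c}{k-T(r)} .
\]
In particular, along a sequence of loads tending to $\rho_k$, all three factors are at least $(c/C)\sqrt{s/\log s}$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:det}.
\end{proof}

The first resonance is explicit. For $0\le y\le1$, \eqref{eq:PK} gives $1-\psi(y)=(1-\rho)e^{\rho y}$. Hence, as long as $y_1\le1$,
\[
T(\rho)=\frac2{\rho^2}\log\frac{2-\rho}{2-2\rho}-\frac1\rho,
\]
and $\rho_1\approx0.318$. For $\rho<\rho_1$ the saturated server of level 2 receives a single job. This level is then regular, with $W_2=\rho/2$ and $R_2=1-T(\rho)$. By \eqref{eq:Gamma},
\[
\Gamma_{\rm rate}(1)\to\frac e2,\qquad\Gamma_{\rm prob}(2)\to\frac1{e\,(1-T(\rho))},\qquad\Gamma_{\rm sqa}(2)\to\frac1{2\,(1-T(\rho))}.
\]
So the constant in Proposition~\ref{prop:low} is attained, and the last two limits have a pole at $\rho_1$. At $\rho=0.3$ we have $T(\rho)\approx0.9812$, and they are about 20 and 27.

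The atom of the distribution is not essential. Fix a load with $\eta=k-T(\rho)\in(0,1)$, and take Erlang distributions of increasing order. The last two paragraphs of the proof of Theorem~\ref{thm:unbounded} apply with $h=1$ and $n=2$. For a high enough order, the limits in \eqref{eq:Gamma} are then at least a constant times $1/\eta$, where the constant is uniform over $\cL_k$.

\section{Conclusion}\label{sec:concl}

For a large ratio of service rates, near-insensitivity holds for the mean and variance of the number of jobs at the slow server. It fails by an unbounded factor for the conditional arrival rates and the equilibrium probabilities from level 2 onwards. The difference is that a visit to level 1 lasts for a full job, whereas a visit to a higher level can be cut short by a job whose age is dictated by the fast server.

We have not shown that the order $\sqrt{s/\log s}$ is the largest possible. We also do not know whether a single job-size distribution has unbounded error factors at every load when both $n$ and $s$ may vary. Our results make no claim about the limit $n\to\infty$ for fixed $s$.

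\appendix

\section{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

Throughout, $n$ and $G$ are fixed, $s\to\infty$ and $r\to\rho$.

\subsection{A reference queue}\label{app:ref}

The \textit{input} $\omega$ consists of the arrival times with their sizes and coins. The \textit{reference queue} is a PS server of rate $s$ that receives the whole input. Its stationary queue length $N$ satisfies $\PP(N\ge m)=r^m$. Deleting jobs from a PS queue can only speed up the remaining ones, so $Q_2\le N$.

By \eqref{eq:route}, a job can join server 1 only if it finds $N\ge s-1$. Such jobs bring work at rate $\la r^{s-1}=sr^s\to0$. For large $s$, a unit-rate server that receives all of them has a stationary workload \cite{Loynes}, which is positive with probability $sr^s$. This server and the reference queue are then simultaneously empty with positive probability. By ergodicity, such instants are unbounded in both directions. Starting the GJSQ system empty at these instants gives its stationary version as a function of the past input, and $\PP(Q_1>0)\le sr^s$.

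From now on the input is restricted to $(-\infty,0)$ and includes one extra coin $\chi_0$. Let $R$ be the smallest residual size at server 1 at time 0, with $R=\infty$ if that server is empty. Let
\[
B_n=\{Q_1(0)=n-1,\ Q_2(0)+\chi_0\ge ns\}\subset\{N(0)\ge ns-1\}.
\]
Since Poisson arrivals see time averages, $U_n=\la\PP(B_n)$ and $\sum_{l\ge n}U_l\le sr^{ns}$.

\begin{lemma}\label{lem:rank}
For every $n\ge1$, we have $\pi_1(n)\le ns\,r^{ns}$ and
\[
\bigl|\pi_1(n)/n-\la\E[G_e(R);B_n]\bigr|\le s\,r^{(n+1)s}.
\]
\end{lemma}

\begin{proof}
Say that a job at server 1 has rank $n$ while exactly $n-1$ older jobs are present there. Jobs of rank $n$ receive service at the long-run rate $\sum_{l\ge n}\pi_1(l)/l$.

Under PS, a job that enters with rank $n$ receives $\min(X,R)$ in that rank, regardless of later arrivals. A job that enters with a higher rank receives at most its size in rank $n$. One that enters with a lower rank receives nothing in rank $n$. The size of a job is independent of the state that it finds, so
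\[
0\le\sum_{l\ge n}\frac{\pi_1(l)}l-\la\E[G_e(R);B_n]\le\sum_{l>n}U_l\le s\,r^{(n+1)s}.
\]
In particular $\sum_{l\ge n}\pi_1(l)/l\le\sum_{l\ge n}U_l\le sr^{ns}$, which gives the first claim. The same bound for $n+1$ gives the second.
\end{proof}

It therefore suffices to prove that
\begin{equation}\label{eq:goal}
r^{1-ns}\,\E[f(R);B_n]\to\kappa\,\E[W_nf(R_n)]\qquad\text{for }f\equiv1\text{ and }f=G_e.
\end{equation}

\subsection{The past of a long queue}

Write $\PP_m=\PP(\,\cdot\mid N(0)=m)$. We use two known facts.

First, the stationary $M/G/1/PS$ queue is reversible; see \cite[Section~3.3]{Kelly}, and \cite{Barbour} for the passage to general $G$. Under $\PP_m$, the pairs (attained service, size) of the $m$ jobs are independent with law $\mathbf 1\{0<y<x\}\,dy\,G(dx)$. They are independent of the past departures, which form a Poisson process of rate $\la$ with independent sizes from $G$. Read backwards from time 0, the queue is thus an $M/G/1/PS$ queue whose $m$ initial jobs have independent residual sizes with distribution $G_e$.

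Second, measure time in this backward queue by the service $y$ given per job. Until the queue empties, its length $Z(y)$ is a branching process with $m$ independent ancestors \cite[Theorem~3.1]{LSZ}. Individuals give birth at rate $r$. Ancestors have life lengths from $G_e$, and all others from $G$. The value $y$ corresponds to the real time $-\int_0^yZ(v)\,dv/s$, and deaths correspond to arrivals of the forward queue.

Let $\psi_r$ denote $\psi$ at load $r$. The function $u(y)=\E_m[Z(y)]/m$ solves the renewal equation
\[
u(y)=1-G_e(y)+r\int_0^yu(v)\bar G(y-v)\,dv,
\]
so $u=\psi_r/r$ by \eqref{eq:PK}. Births therefore have intensity $m\psi_r(y)\,dy$. Deaths at $y$ of jobs of size $x$ have intensity
\begin{equation}\label{eq:intensity}
m\,\psi_r(y-x)\,dy\,G(dx)\le m\,dy\,G(dx),
\end{equation}
where the part $x>y$ comes from the ancestors.

Let $y_*$ solve $z_n(y_*)=1/2$, and put $H=t_n(y_*)$.

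\begin{definition}
An input is \textit{$\eps$-typical} if the following hold.
\begin{enumerate}[label=(T\arabic*)]
\item At time $-H$, server 1 is empty and server 2 is in the same state as the reference queue.
\item For $0\le y\le y_*$, the queue length $N(-t_n(y))$ is within $\eps s$ of $sz_n(y)$, and the number of arrivals in $[-t_n(y),0)$ is within $\eps s$ of $ns\int_0^y\PP(V+X>v)\,dv$.
\item For all $x>0$, at most $(nx+\eps)s$ jobs in the reference queue have residual size at most $x$ at time 0.
\end{enumerate}
\end{definition}

By \eqref{eq:PK}, the approximations in (T2) correspond in real time to an arrival rate $\rho s/w(y)\ge\rho s$ and a departure rate $\rho s$. So within $[-H,0]$ the gaps between arrivals are at most $2\eps/\rho$, and an interval of length $\ell$ contains at most $(\ell+4\eps)s$ departures.

\begin{lemma}\label{lem:past}
There is a sequence $\eps_s\to0$ such that the following hold under $\PP_m$, where $m=ns+i$ and $i$ is any fixed integer.
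\begin{enumerate}[label=\textup{(\alph*)}]
\item The input is $\eps_s$-typical with probability tending to 1.
\item The arrival and departure times before time 0, multiplied by $-s$, converge to independent Poisson processes with rates 1 and $\rho$.
\item $\lim_{L\to\infty}\limsup_{s\to\infty}\PP_m\bigl(N(t)\ge ns-1\text{ for some }t\in[-H,-L/s]\bigr)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The total size of one family is stochastically bounded by its size at a fixed birth rate in $(\rho,1)$. The latter has a finite mean, because $\E[X^2]<\infty$. So the weak law of large numbers applies to the numbers of births and deaths in $[0,y]$, for each $y\in[0,\infty]$. These numbers are monotone in $y$ and their limits are continuous. Hence the convergence is uniform, and
\[
\sup_{y\ge0}|Z(y)/s-z_n(y)|\to0
\]
in probability. Together with \eqref{eq:intensity} and the time change, this gives (T2). The residual sizes at time 0 are independent with distribution $G_e(x)\le x$, which gives (T3).

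The uniform convergence also shows that, with probability tending to 1, $N<s-1$ from the start of the current busy period until time $-H$. No job then joins server 1 during that time. The input before this busy period is independent of it, and has the law of the past given $N(0)=0$. So server 1 is occupied at the start of the busy period with probability at most $sr^s/(1-r)$. This gives (T1). A diagonal argument provides one sequence $\eps_s$ for all $i$.

(b) Take $y$ of order $1/m$. Since $G_e'(0+)=1$, the deaths of ancestors converge to a Poisson process of rate 1 in the variable $my$. Since $Z/m\to1$, the births converge to an independent Poisson process of rate $\rho$. A newborn dies on this scale with vanishing probability. Finally, $s$ times the elapsed real time is $my(1+o(1))$.

(c) Choose $\gamma\in(0,1)$ with $\rho(1+\gamma)<(1-\gamma)^2$. Choose $y'>0$ with $G(y')<\gamma$ and $G_e(y')<\gamma$. With probability tending to 1, throughout $[0,y']$ we have $Z\le(1+\gamma)m$ and at least $(1-\gamma)m$ living ancestors.

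As long as these bounds hold, births occur at rate at most $r(1+\gamma)m$. Ancestors die at total rate at least $(1-\gamma)^2m$, since each has hazard rate $\bar G/(1-G_e)\ge1-\gamma$. So on $[0,y']$ the process $Z-m$ is dominated by a random walk with negative drift and jump rates of order $m$. For $y\ge y'$ we use the uniform convergence in (a) and $z_n(y')<n$.
\end{proof}

Since $\PP(N(0)=m)=(1-r)r^m$, we may sum such estimates over $m\ge ns-K$ by dominated convergence. For example, for fixed $K$, the probability that $N(0)\ge ns-K$ and the input is not $\eps_s$-typical is $o(r^{ns})$.

Let $\cE$ be the set of inputs such that $N(0)+\chi_0\ge ns$, while every arrival in $(-H,0)$ finds $N+\chi<ns$.

\begin{lemma}\label{lem:first}
We have $\PP(\cE)\sim\kappa\,r^{ns-1}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:past}(b) and (c), we may replace the backward path of $N-(ns-1)$ by a random walk that steps up at rate $\rho$ and down at rate 1. The condition on the arrivals says that no down step lands above 0, and that every down step landing at 0 has coin 0.

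Let $g_i$ be the probability of this event when the walk starts from $i$. Then $g_i=0$ for $i\ge2$. From $-1$ the walk returns to 0 with probability $\rho$, so
\[
(1+\rho)g_1=\tfrac12g_0,\qquad(1+\rho)g_0=\rho g_1+(1-\rho)+\rho g_0 .
\]
Thus $g_1=(1-\rho)/(2+\rho)$ and $g_0=2(1+\rho)g_1$. Taking $\chi_0$ into account, we find
\[
r^{1-ns}\,\PP(\cE)\to(1-\rho)\bigl(\tfrac12g_0+\rho g_1\bigr)=\kappa.\qedhere
\]
\end{proof}

\subsection{Perturbing the input}

To give every job a departure time, we continue the reference queue on $[0,1]$ without arrivals. There we serve each job at rate $v(N)$, where $v(q)=s/\max(q,s/4)$. Departure times are truncated at 1.

\begin{lemma}\label{lem:stab}
Let $\omega$ be $\eps$-typical. Let $\omega^*$ arise from it by one of the following changes within $(-H,0)$:
\begin{enumerate}[label=\textup{(\roman*)}]
\item inserting or deleting at most $p$ jobs in total, in which case we put $\Delta=1$;
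\item moving at most $p$ arrivals by at most $\Delta\le1$ each.
\end{enumerate}
There is a constant $C$, depending only on $n$, $p$ and an upper bound for $H$, such that the following holds for small $\eps$ and large $s$. The departure time of a moved job changes by at most $C\Delta$. That of any other common job changes by at most $C\Delta/s$. The input $\omega^*$ is $C(\eps+1/s)$-typical.
\end{lemma}

\begin{proof}
For the moment, use the service rate $v$ on all of $[-H,1]$ in both queues. At most $Ms$ jobs are involved, where $M=n+H+1$. Hence $1/M\le v\le4$, and $v$ is Lipschitz with constant $16/s$. Put
\[
F(t)=\int_{-H}^t|N-N^*|.
\]
For a common job $i$, let $\delta_i$ be the distance by which it is moved. Let $d_i,d_i^*$ be its two departure times, and put $\underline d_i=\min(d_i,d_i^*)$.

The integrals of the service rate from the arrival of job $i$ to time $t$ differ between the two queues by at most $4\delta_i+16F(t)/s$. If $\underline d_i<1$, then at time $\underline d_i$ one of them has reached the size of the job, and the other grows at rate at least $1/M$. So
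\begin{equation}\label{eq:dep}
|d_i-d_i^*|\le M\bigl(4\delta_i+16F(\underline d_i)/s\bigr).
\end{equation}
Comparing the intervals during which each job is present gives
\[
F(t)\le p\Delta(H+1)+\sum_{l:\,\underline d_l<t}|d_l-d_l^*|\le p\Delta(H+1+4M)+\frac{16M}s\sum_{l:\,\underline d_l<t}F(\underline d_l).
\]
The sum has at most $Ms$ terms. The discrete Gronwall inequality yields $F\le p\Delta(H+1+4M)e^{16M^2}$. With \eqref{eq:dep}, this proves the bounds on the departure times.

For $t\le0$, it follows that $|N(t)-N^*(t)|$ is at most $p$ plus the number of departures under $\omega$ within $C/s$ of $t$. By (T2) and (T3), this is $O(\eps s+1)$. So both queues stay above $s/4$ on $[-H,0]$, where $v$ is therefore the true PS rate. This also gives (T2) for $\omega^*$.

Property (T1) is unaffected. For (T3), take an unchanged job with residual size at most $x$ under $\omega^*$. Under $\omega$, it either has residual size at most $x+O(1/s)$ or has left during $[-C/s,0]$. Enlarging $C$ completes the proof.
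\end{proof}

\subsection{Server 1}

Let $\mathbf x=(x_1,x_2,\dots)$ be an independent sample from $G$. We give size $x_j$ to the $j$th job that joins server 1 after time $-H$. In the reference queue that job keeps its original size. Routing ignores the size of the arriving job, so the law of the GJSQ system is unchanged. The inequality $Q_2\le N$ still holds.

We use the same sizes, in order of entry, in the saturated server. Until the last step of the proof we condition on an $\mathbf x$ for which the regularity conditions hold. Then $J$, $W_n$, $R_n$ and the entry times $\tau_j=-t_n(Y_j)$ are constants.

The \textit{capped system} is the GJSQ system with one change. After time $-H$, an arrival that finds at least $n-1$ jobs at server 1 always joins server 2. The jobs that it sends to server 1 after time $-H$ are called \textit{transfers}. Let $\omega'$ be $\omega$ without the transfers. Under (T1), server 2 of the capped system is the reference queue $N'$ of $\omega'$.

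\begin{lemma}\label{lem:cap}
Let $\eps\to0$ as $s\to\infty$. For large $s$, and uniformly over $\eps$-typical inputs, there are exactly $J$ transfers, at times $\tau_j+o(1)$. Moreover, $B_n$ occurs if and only if $\omega'\in\cE$, and in that case $G_e(R)=G_e(R_n)+o(1)$.
\end{lemma}

\begin{proof}
Until a $(J+1)$st transfer, server 2 is the reference queue with at most $J$ jobs deleted. By Lemma~\ref{lem:stab}, its length divided by $s$ is within $o(1)$ of the path in (T2), which increases strictly in real time. Now use \eqref{eq:route}, with $k\le n-1$. Server 1 cannot hold $k$ jobs earlier than $o(1)$ before the $k$th place opens. From $o(1)$ after that opening, it accepts every arrival that finds fewer than $k$ jobs there. The gaps between arrivals are $o(1)$.

Suppose that the first $j<J$ transfers occur at the stated times. Until the next vacancy, the residual sizes at server 1 are then within $o(1)$ of those in the saturated server. The entry times are distinct, so the next vacancy appears and is filled at time $\tau_{j+1}+o(1)$. This proves the claim about the first $J$ transfers by induction. No job leaves the saturated server in $(\tau_J,0]$, and the cap excludes an $n$th job. So there is no further transfer.

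Choose $\eta\in(0,x_{J+1})$ with $\eta<H$ and all $\tau_j<-\eta$. For large $s$, the capped server 1 holds the same $n-1$ jobs throughout $[-\eta,0]$, and $N<ns-1$ on $[-H,-\eta]$. The capped and the original system agree until an arrival in $(-\eta,0)$ finds $N'+\chi\ge ns$.

If there is no such arrival, then both $B_n$ and $\omega'\in\cE$ reduce to $N'(0)+\chi_0\ge ns$, and the claim about $R$ follows. If there is one, then $\omega'\notin\cE$, and the original system admits an $n$th job of size $x_{J+1}>\eta$. None of these $n$ jobs leaves before time 0, so $B_n$ fails as well.
\end{proof}

\subsection{The exchange argument}

The law of $\omega'$ is complicated, because the transfers are selected by the state of the system. We compare it with an input from which jobs are deleted at random.

Take $\delta>0$ so small that the intervals
\[
I_j=[\tau_j-\delta,\tau_j+\delta),\qquad I_j^+=[\tau_j+\delta,\tau_j+2\delta),\qquad j=1,\dots,J,
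\]
are disjoint and lie in $(-H,-\eta)$. In each $I_j^+$ that contains arrivals, choose one of them uniformly at random and call it $u_j$. Form $\omega''$ from $\omega$ as follows. Delete each $u_j$. If $I_j$ contains a transfer, then the first such transfer stays in the input, but receives the size of $u_j$ in place of its own. Let $N''$ be the reference queue of $\omega''$.

\medskip\noindent\textit{Step 1: the law of $\omega''$.}
Condition on the input before time $-H$, on all arrival times and coins, and on the choice of the $u_j$. Go through the arrivals in order. Reveal a size when it is first used, either by $\omega''$ or by server 2 of the capped system.

Whether an arrival is a transfer depends only on sizes already revealed. So each job of $\omega''$ receives an unrevealed size, whose index is determined by the revealed ones. The sizes in $\omega''$ are therefore independent with distribution $G$.

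Hence $\omega''$ is distributed as a Poisson input with one uniformly chosen arrival removed from each nonempty $I_j^+$. On the inputs that have $\nu_j\ge1$ arrivals in $I_j^+$ for each $j$, its density with respect to the law of $\omega$ is
\[
D=\prod_{j=1}^J\frac{\la\delta}{\nu_j+1}.
\]
Let $\bar w_j$ be the harmonic mean of $w$ over $I_j^+$, where $w$ is read as a function of real time. By (T2), $D\to W^\delta:=\prod_j\bar w_j\le1$, uniformly on $o(1)$-typical inputs.

The only atom of $V$ is at 0, and $Y_j$ is not an atom of $G$. So $w$ is continuous at $Y_j$, and $W^\delta\to W_n$ as $\delta\downarrow0$.

\medskip\noindent\textit{Step 2: typical inputs.}
The inputs $\omega$ and $\omega''$ differ by at most $3J$ insertions and deletions. Take $C$ from Lemma~\ref{lem:stab} with $p=3J$; it does not depend on $\delta$. Let $\cT$ be the event that both inputs are $C(\eps_s+1/s)$-typical. This event occurs as soon as one of them is $\eps_s$-typical. Lemmas~\ref{lem:past}(a), \ref{lem:first} and~\ref{lem:cap}, together with Step 1, give
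\begin{align}
\PP(B_n)&=\PP(\cT,\ \omega'\in\cE)+o(r^{ns}),\label{eq:one}\\
\PP(\cT,\ \omega''\in\cE)&=W^\delta\kappa\,r^{ns-1}+o(r^{ns}).\label{eq:two}
\end{align}
On $\cT$, for large $s$, each $I_j$ contains one transfer and there are no others. Then $\omega''$ is $\omega'$ with each job $u_j$ moved back by at most $3\delta$. The coins of the moved jobs play no role in $\cE$.

\medskip\noindent\textit{Step 3: moving the jobs rarely matters.}
Let $\mathcal D$ be the event that $\cT$ occurs and exactly one of $\omega',\omega''$ lies in $\cE$. We claim that
\begin{equation}\label{eq:three}
\lim_{\delta\downarrow0}\ \limsup_{s\to\infty}\ r^{-ns}\,\PP(\mathcal D)=0.
\end{equation}
Fix $\gamma>0$, and call an event \textit{small} if its probability is at most $\gamma r^{ns}$ for large $s$. We cover $\mathcal D$ by four small events. For large $s$ we have $D\le2$ on typical inputs, so on $\cT$ every probability bound for $\omega$ holds for $\omega''$ up to a factor 2.

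First, since $N'\le N$, on $\mathcal D$ at least one of $N(0)$ and $N''(0)$ is at least $ns-1$. By Lemma~\ref{lem:stab}, they differ by at most $3J$ plus the number of departures within $C/s$ of time 0, counted in either queue. This number is tight under each $\PP_{ns+i}$. For departures before time 0, this is Lemma~\ref{lem:past}(b). For later ones, it follows from
\begin{equation}\label{eq:after}
\E_m[\text{number of departures in }(0,\ell]]\le mG_e(4\ell)\le4m\ell,\qquad\ell<1.
\end{equation}
So there is a $K$, independent of $\delta$, such that outside a small event both $N(0)$ and $N''(0)$ are at least $ns-K$. From here on we may apply Lemma~\ref{lem:past} to both inputs.

Second, by Lemma~\ref{lem:past}(c) there is an $L$, independent of $\delta$, such that outside a small event $N$ and $N''$ stay below $ns-1$ on $[-H,-L/s]$. The same then holds for $N'$.

Third, let $\delta$ be sufficiently small. By Lemma~\ref{lem:past}(b) and \eqref{eq:after}, outside a small event no departure under $\omega''$ lies within $3C\delta/s$ of time 0 or of an arrival in $[-L/s,0)$.

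Fourth, consider a job of a typical input $\omega$ that arrives in $I_j^+$ and departs within $4C\delta$ of time 0. By (T2), both its size and the value of $y$ at its arrival are within $C'\delta$ of $Y_j$ for large $s$, where $C'$ does not depend on $\delta$. By \eqref{eq:intensity}, the expected number of such jobs under $\PP_m$ is at most
\[
2C'\delta\,m\,\PP(|X-Y_j|\le C'\delta).
\]
The job $u_j$ is chosen from at least $\la\delta/2$ arrivals. So the probability that $\omega$ is typical and $u_j$ is such a job is $O(\PP(|X-Y_j|\le C'\delta))$. This tends to 0 with $\delta$, by regularity. Hence for small $\delta$, outside a small event, no $u_j$ departs under $\omega$ within $4C\delta$ of time 0.

Suppose that none of the four events occurs, and apply Lemma~\ref{lem:stab}. The departure of $u_j$ changes by at most $C/s$ from $\omega$ to $\omega'$, and by at most $3C\delta$ from $\omega'$ to $\omega''$. It therefore lies on the same side of $[-L/s,0]$ under $\omega'$ and $\omega''$. All other departures differ between these two inputs by at most $3C\delta/s$. So $N'$ and $N''$ agree at time 0 and at every arrival in $[-L/s,0)$. Earlier arrivals cannot violate the condition defining $\cE$. Thus $\mathcal D$ does not occur, which proves \eqref{eq:three}.

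\medskip\noindent\textit{Step 4: conclusion.}
Combine \eqref{eq:one}--\eqref{eq:three} and let $\delta\downarrow0$. With the last claim of Lemma~\ref{lem:cap}, this gives
\[
r^{1-ns}\,\E[f(R);B_n\mid\mathbf x]\to\kappa\,W_nf(R_n)
\]
for almost every $\mathbf x$. The left-hand side is at most 1, because $B_n\subset\{N(0)\ge ns-1\}$ and $N$ is independent of $\mathbf x$. Dominated convergence yields \eqref{eq:goal}.\qed

\section{Proof of Theorem~\ref{thm:det}}\label{app:det}

Let $X\equiv1$. We bound $U_2$ and $U_3$ from below and $\pi_1(2)$ from above. No regularity is assumed; Lemmas~\ref{lem:rank}, \ref{lem:past} and~\ref{lem:stab} do not need it.

\subsection{The upward rates}

For $n=2,3$, we claim that
\begin{equation}\label{eq:Ulow}
U_n\ge c_1s\,r^{ns}
\end{equation}
for some $c_1>0$, all large $s$ and all $r\in\cL_k$. By compactness, it suffices to prove this along sequences for which $r$ converges.

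The capped system makes at most $H+n$ transfers, because each brings one unit of work. On a typical input, Lemma~\ref{lem:stab} shows that $N(0)-N'(0)$ is at most $H+n$ plus the number of departures in $(0,C/s]$. By \eqref{eq:after} and Lemma~\ref{lem:past}, we can choose first $K$ and then $L$ with the following property. For $m=ns+K$ and large $s$, with $\PP_m$-probability at least $1/2$, the input is typical and
\[
N'(0)>ns,\qquad N<ns-1\ \text{ on }[-H,-L/s].
\]

On this event, some arrival joins server 2 of the capped system while that server holds $ns$ jobs. By \eqref{eq:route}, this can only be due to the cap. When the cap first overrules a decision, $Q_1$ jumps from $n-1$ to $n$ in the original system. The arrival concerned finds $N\ge ns-1$, so the jump occurs in $[-L/s,0)$. Hence $U_nL/s\ge\frac12(1-r)r^{ns+K}$, which proves \eqref{eq:Ulow}.

\subsection{The time spent at level 2}

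Put $n=2$ and $\eps=\sqrt{(\log s)/s}$. In this subsection we define $\psi$, $H$ and typicality with $r$ in place of $\rho$. All constants are uniform in $r\in\cL_k$.

The size of a family in the branching process is dominated by the total progeny of a Galton--Watson process with Poisson($\rho_k$) offspring. It therefore has a bounded exponential moment. Choose $O(\sqrt s)$ values of $y\in[0,\infty]$ such that the expected numbers of births and deaths between consecutive values are at most $\sqrt s$. Apply Bernstein's inequality at these values and monotonicity in between, and treat (T3) in the same way. The proof of Lemma~\ref{lem:past}(a) then gives a constant $C_1$ such that
\[
\PP_m(\text{the input is $C_1\eps$-typical})\ge1-1/s,\qquad 2s-1\le m\le2s+\sqrt s .
\]
Larger values of $m$ have total probability at most $r^{2s}/s$. So the part of $B_2$ on which the input is not $C_1\eps$-typical has probability $O(r^{2s}/s)$.

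Take a $C_1\eps$-typical input. The number of transfers is bounded, so by Lemma~\ref{lem:stab} the process $N'/s$ is within $O(\eps)$ of the path in (T2). That path passes through 1 at time $-T(r)$. Its slope in real time is
\[
-\psi'(y)/\psi(y)\ge\PP(y-1<V\le y),
\]
which is bounded away from 0 for $y\le y_*$ and $r\in\cL_k$. The gaps between arrivals are $O(\eps)$.

So the first transfer occurs at time $-T(r)+O(\eps)$. Each later one occurs within $O(\eps)$ of the departure of its predecessor. The $k$th transfer thus enters at time $k-1-T(r)+O(\eps)<0$, and it is due to leave at time $k-T(r)+O(\eps)$. If the constant $C$ in the theorem is large enough, the latter time lies in $(0,\,2(k-T(r)))$.

The cap can act only in the last $O(\eps)$ units of time, and if it does, then $Q_1(0)\ge2$ in the original system. On $B_2$ the two systems therefore agree, and $R\le2(k-T(r))$. Since $\PP(B_2)\le r^{2s-1}$ and $k-T(r)\ge1/s$, Lemma~\ref{lem:rank} gives
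\begin{equation}\label{eq:piup}
\pi_1(2)\le C_2\,\bigl(k-T(r)\bigr)\,s\,r^{2s}.
\end{equation}

By \eqref{eq:main} and compactness, $\pi_1^{\ex}(2)$ is of exact order $sr^{2s}$ and $\la_1^{\ex}(2)$ is of exact order $r^s$, uniformly in $r\in\cL_k$. The three bounds now follow from \eqref{eq:Ulow} and \eqref{eq:piup}.

For the last statement, choose $r\in\cL_k$ with $k-T(r)=C\eps$, and take the load $rs/(1+s)$. Such an $r$ exists for large $s$ and tends to $\rho_k$, because $T$ is continuous and $T<k$ on $\cL_k\setminus\{\rho_k\}$.\qed

\begin{thebibliography}{99}

\bibitem{AHT}
V.~Anantharam, P.~Heidelberger, and P.~Tsoucas.
\newblock Analysis of rare events in continuous time Markov chains via time reversal and fluid approximation.
\newblock IBM Research Report RC 16280, 1990.

\bibitem{Barbour}
A.D. Barbour.
\newblock Networks of queues and the method of stages.
\newblock {\em Advances in Applied Probability}, 8(3):584--591, 1976.

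\bibitem{BJP}
T.~Bonald, M.~Jonckheere, and A.~Prouti\`ere.
\newblock Insensitive load balancing.
\newblock In {\em SIGMETRICS/Performance '04}, pages 367--377, 2004.

\bibitem{BLP}
M.~Bramson, Y.~Lu, and B.~Prabhakar.
\newblock Randomized load balancing with general service time distributions.
\newblock In {\em SIGMETRICS '10}, pages 275--286, 2010.

\bibitem{FM}
R.D. Foley and D.R. McDonald.
\newblock Join the shortest queue: Stability and exact asymptotics.
\newblock {\em The Annals of Applied Probability}, 11(3):569--607, 2001.

\bibitem{GHSW}
V.~Gupta, M.~Harchol-Balter, K.~Sigman, and W.~Whitt.
\newblock Analysis of join-the-shortest-queue routing for web server farms.
\newblock {\em Performance Evaluation}, 64(9):1062--1081, 2007.

\bibitem{Kelly}
F.P. Kelly.
\newblock {\em Reversibility and Stochastic Networks}.
\newblock Wiley, 1979.

\bibitem{KSM}
M.~Kobayashi, Y.~Sakuma, and M.~Miyazawa.
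\newblock Join the shortest queue among $k$ parallel queues: Tail asymptotics of its stationary distribution.
\newblock {\em Queueing Systems}, 74:303--332, 2013.

\bibitem{LSZ}
A.~Lambert, F.~Simatos, and B.~Zwart.
\newblock Scaling limits via excursion theory: Interplay between Crump--Mode--Jagers branching processes and processor-sharing queues.
\newblock {\em The Annals of Applied Probability}, 23(6):2357--2381, 2013.

\bibitem{LW}
Y.~Liu and W.~Whitt.
\newblock Nearly periodic behavior in the overloaded $G/D/s+GI$ queue.
\newblock {\em Stochastic Systems}, 1(2):340--410, 2011.

\bibitem{Loynes}
R.M. Loynes.
\newblock The stability of a queue with non-independent inter-arrival and service times.
\newblock {\em Proceedings of the Cambridge Philosophical Society}, 58(3):497--520, 1962.

\bibitem{SAK}
J.~Selen, I.J.B.F. Adan, and S.~Kapodistria.
\newblock Approximate performance analysis of generalized join the shortest queue routing.
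\newblock arXiv:1509.05533, 2015.

\bibitem{SAKL}
J.~Selen, I.J.B.F. Adan, S.~Kapodistria, and J.S.H. van Leeuwaarden.
\newblock Steady-state analysis of shortest expected delay routing.
\newblock {\em Queueing Systems}, 84:309--354, 2016.

\bibitem{SW}
A.~Shwartz and A.~Weiss.
\newblock Induced rare events: Analysis via large deviations and time reversal.
\newblock {\em Advances in Applied Probability}, 25(3):667--689, 1993.

\end{thebibliography}

\end{document}
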